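\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\FP}{\operatorname{FP}}
\newcommand{\vac}{\operatorname{vac}}
\newcommand{\Coul}{\operatorname{Coul}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Polynomial decay in Signed Network Sums:\\ Coulomb sums on $K$ nodes in $N^{O(\sqrt K)}$ operations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Anthropic's refutation of the Exponential Time Hypothesis saves a factor $\sqrt{\log K}$ in the exponent of the clique
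sum on $K$ nodes. Majdoddin named its model Signed Network Sums and left open whether the model can save a power of
$K$. We show that it can, for a related sum over the complete graph. In the \emph{Coulomb sum}, node $a$ holds an
arbitrary table of $N=2^\lambda$ entries indexed by a string $x_a$, the edge $ab$ carries the factor
$(z_a-z_b)^{2\ip{x_a}{x_b}}$, and every coordinate is $1$ at exactly half of the nodes. For general positions $z_a$,
rank-one methods cost at least $N^{K/2}$ and contraction trees at least $N^{K/3}$. In characteristic zero we evaluate
the sum with $N^{O(\sqrt K)}$ arithmetic operations, for every $\lambda\ge1$. The same algorithm computes Hankel
hyperdeterminants of order $2k$ and dimension $n$ with $2^{O(k\sqrt n)}$ operations.

The square root is optimal. Using the recent theorem on Euclidean prices of tensors, we show that for large $K$,
$\lambda\ge CK^2$ and algebraically independent positions, the Coulomb sum has unrestricted arithmetic circuit
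complexity $N^{\Theta(\sqrt K)}$ over $\mathbb C$.

We do not obtain a faster algorithm for the clique sum itself or for 3-SAT. For the clique sum we obtain a barrier.
Given countably many spectral points, there are positions for which the Coulomb tensor is at least as large as the
clique tensor of the same format at all of them, wherever the individual bits are placed. So an argument that uses
only lower bounds on these values cannot exclude an exponent of order $K^{-1/2}$ per edge bit.
\end{abstract}

\section{Introduction}\label{sec:intro}

The algorithm of \cite{anthropic} counts the solutions of a 3-CNF with $m$ clauses in time $2^{O(m/\sqrt{\log m})}$.
Its core is the \emph{clique sum}: $K$ nodes hold arbitrary tables, and every two nodes are joined by an equality test
on a string. With $S$ edge bits in total the cost is $2^{e(K)S}$, where $e(K)=O((\log K)^{-1/2})$. Majdoddin
\cite{maj} isolated the underlying model, \emph{Signed Network Sums}, in which a sum is rewritten exactly as a linear
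combination of networks and each network is contracted in an order of its own.

We study a second sum over the complete graph. Let $K$ be even and $N=2^\lambda$. Node $a$ has a \emph{position} $z_a$
and a table $W_a$ on $\{0,1\}^\lambda$. The \emph{Coulomb sum} is
\begin{equation}\label{eq:coul}
  \Coul_{K,\lambda}(W;z)=\sum_{\substack{x_1,\dots,x_K\in\{0,1\}^\lambda\\ x_1+\dots+x_K=(K/2,\dots,K/2)}}\;
  \prod_a W_a(x_a)\prod_{a<b}(z_a-z_b)^{2\ip{x_a}{x_b}} .
\end{equation}
It is the partition function of $\lambda$ discrete log-gases on the same $K$ points, coupled arbitrarily at each
point. When the positions coincide in pairs, the edge factors turn into equality tests along a perfect matching
(Lemma~\ref{lem:match}). So if each coordinate had its own positions, \eqref{eq:coul} would contain the clique sum.
Our restriction is that all coordinates use the same positions.

\paragraph{Why polynomial decay.} The crossover point of the 3-SAT algorithm is governed by the way $e(K)$ decays
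\cite[Section~4.1]{maj}. Polylogarithmic decay makes it astronomical whatever the constants are, and Majdoddin proves
that grid algorithms, and balanced homogeneous algorithms with two merges, achieve nothing better. For the full model
he reports neither a barrier nor any construction with polynomial decay \cite[Section~4.8 and Problem~5]{maj}. The
same gap lies behind the Satisfiability Hypothesis, which excludes time $2^{L^{1-\eps}}$ on formulas of length $L$ and
has been proposed as the successor of the Exponential Time Hypothesis \cite{sh}. Two questions follow. Can the model
save a power of $K$ on a tensor power whose flattenings all have full rank? And can the known lower-bound tools show
that it does not on the clique sum?

\paragraph{Main results.} First (Section~\ref{sec:identity}), in characteristic zero and for distinct positions, the
Coulomb sum is a Signed Network Sum with $K!$ terms in which a subtree with $s$ leaves has a table of at most
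$N^{6\sqrt s}$ entries (Theorem~\ref{thm:sns}). For general positions every flattening has full rank, so a single
tree needs $N^{K/3}$.

Second (Section~\ref{sec:alg}), the $K!$ terms can be added with $O(K^2)$ bilinear products. This gives
$N^{O(\sqrt K)}$ operations for every $\lambda\ge1$ (Theorem~\ref{thm:main}, Corollary~\ref{cor:circuit}). For tables
of bounded size the cost is $2^{O(\sqrt K)}$. In particular the partition function of a discrete $\beta$-ensemble on
$K$ points, with $\beta$ a positive even integer and arbitrary weights, takes $2^{O(\sqrt{\beta K})}$ operations. A
Hankel hyperdeterminant of order $2k$ and dimension $n$ takes $2^{O(k\sqrt n)}$ (Corollary~\ref{cor:hankel}). Orders
$2$ and $4$ are a determinant and a Pfaffian \cite{lt}. From order $6$ on, the best earlier bound we know is the
$2^{O(kn)}$ for general hyperdeterminants \cite{barvinok}.

Third (Section~\ref{sec:barrier}), over $\mathbb C$ and for suitable positions, the Coulomb tensor dominates the clique
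tensor at any given countable family of spectral points, under every placement of the bits (Theorem~\ref{thm:dom}).
Flattening ranks and quantum functionals are spectral points, and so are the prices behind the recent superpolynomial
circuit lower bounds \cite{pn,nw}. Lower bounds on such values alone therefore cannot prove
$e(K)=\omega(K^{-1/2})$ (Corollary~\ref{cor:barrier}).

Fourth (Section~\ref{sec:lower}), for large $K$, $\lambda\ge CK^2$ and algebraically independent positions, every
arithmetic circuit over $\mathbb C$ for the Coulomb sum has size $N^{\Omega(\sqrt K)}$ (Theorem~\ref{thm:lower}). In
this range our algorithm is optimal up to the constant in the exponent.

\paragraph{The measure.} We count arithmetic operations. The tables in \eqref{eq:coul} have the format of a clique sum
with $S=K\lambda/2$ edge bits, so $N^{O(\sqrt K)}$ is an exponent $O(K^{-1/2})$ per edge bit. For comparison, when
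$\lambda$ is large one can let every node collect $\lambda/K$ of the coordinates and run the recursion of
\cite{anthropic}. That gives $O((\log K)^{-1/2})$ per edge bit.

\paragraph{Earlier work.} The square root comes from counting partitions. Appendix~B of \cite{anthropic} uses this
effect, through a vertex algebra, to gain a factor $\sqrt2$ on four legs, and it is the closest predecessor of our
identity. The functions $G$ below are the correlation functions of a lattice vertex algebra \cite{flm}. Reducing them
by principal parts is a standard device of conformal field theory \cite{bpz,zhu}, and for $\lambda=1$ our tensor is
essentially the Haldane--Shastry state of \cite{cs}. We prove what we need of this from scratch. What we add is that
the reduction, applied to all $K$ nodes and all coordinates at once, is an algorithm for arbitrary tables, and that
its terms can be summed quickly. The summation lets repeated indices cancel, as determinant algorithms do \cite{mv}.

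Polynomials with full flattening ranks and small circuits were known \cite{ry}, but they are not tensor powers.
Theorem~\ref{thm:dom} uses the span argument of \cite{chnvz}, and its corollary is in the spirit of the barriers for
rank methods \cite{egow}. The geometric estimate in Theorem~\ref{thm:lower} is the known one for graph tensors
\cite[Section~7]{pn}. Its transfer to the Coulomb tensor is new.

\paragraph{What is proved, and what is not.} Polynomial decay for the clique sum, and with it a faster algorithm for
3-SAT, remains open. Theorem~\ref{thm:lower} relies on one recent result, quoted as Theorem~\ref{thm:price}. Nothing
else depends on it.

\paragraph{Organisation.} Section~\ref{sec:identity} proves the identity and Section~\ref{sec:alg} turns it into the
algorithm. Section~\ref{sec:limits} uses them only through Lemma~\ref{lem:match} and Corollary~\ref{cor:circuit}.
Section~\ref{sec:open} lists open problems. Throughout, $\mathbb F$ is a field of characteristic zero, $\log$ is
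binary, $0^0=1$, and all implied constants are absolute.

\section{The identity: a Signed Network Sum with polynomial decay}\label{sec:identity}

Section~\ref{sec:floors} relates the Coulomb sum to equality tests and finds the floors of the two classical models.
Section~\ref{sec:states} describes a cluster of nodes by a state of bounded weight. Section~\ref{sec:merge} shows that
a node can be merged into the others without raising the total weight.

\subsection{The Coulomb tensor and its floors}\label{sec:floors}

Let $C_z$ be the tensor with $K$ binary indices and entries
\[ C_z(x_1,\dots,x_K)=\Bigl[\,\sum_ax_a=K/2\,\Bigr]\prod_{a<b}(z_a-z_b)^{2x_ax_b}. \]
The coefficient tensor of \eqref{eq:coul} is $C_z^{\otimes\lambda}$. For a perfect matching $M$ of $[K]$ put
$E_M=\prod_{ab\in M}[x_a\ne x_b]$. After one bit of every pair is complemented, $E_M$ is a product of equality tests.

\begin{lemma}[Collisions]\label{lem:match}
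If two nodes have the same position exactly when they are matched in $M$, then $C_z$ is a nonzero multiple of $E_M$.
\end{lemma}
\begin{proof}
An entry vanishes if both ends of an edge of $M$ carry a $1$. Since there are $K/2$ ones, the remaining entries have
exactly one $1$ on each edge. All of them equal the product of the squared differences of the $K/2$ distinct positions.
\end{proof}

\begin{proposition}[Floors]\label{prop:floors}
For $z$ outside a hypersurface and every $U\subseteq[K]$ with $|U|\le K/2$, the flattening of $C_z^{\otimes\lambda}$
across $U$ has rank $N^{|U|}$. Hence every rank decomposition has at least $N^{K/2}$ terms, and every contraction along
one binary tree has a table of at least $N^{K/3}$ entries.
\end{proposition}
\begin{proof}
Choose $M$ to match $U$ into its complement. By Lemma~\ref{lem:match}, some maximal minor of the flattening of $C_z$ is
a nonzero polynomial in $z$. Exclude the zeros of these finitely many minors, and use that ranks multiply under tensor
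powers. Finally, a binary tree with $K$ leaves has an edge with at least $K/3$ leaves on each side.
\end{proof}

It is convenient to allow negative exponents.

\begin{definition}[Charge sum]\label{def:charge}
Let $K,\lambda,h\ge1$ be integers, let $z_1,\dots,z_K\in\mathbb F$ be distinct, and let $V_1,\dots,V_K$ be tables on
the \emph{charges} $y\in\mathbb Z^\lambda$ with $|y|^2\le h$. The \emph{charge sum} is
\[ Z=\sum_{y_1+\dots+y_K=0}\;\prod_aV_a(y_a)\prod_{a<b}(z_a-z_b)^{2\ip{y_a}{y_b}} . \]
\end{definition}

For fixed integer vectors $r_a$ and $x_a=y_a+r_a$ we have
\begin{equation}\label{eq:gauge}
\begin{split}
 \prod_{a<b}(z_a-z_b)^{2\ip{x_a}{x_b}}={}&\prod_{a<b}(z_a-z_b)^{2\ip{y_a}{y_b}}\\
 &\cdot\prod_a\prod_{b\ne a}(z_a-z_b)^{2\ip{y_a}{r_b}}\cdot\prod_{a<b}(z_a-z_b)^{2\ip{r_a}{r_b}},
\end{split}
\end{equation}
and the second line can be absorbed into the tables. Take $r_a=(1,\dots,1)$ for $a\le K/2$ and $r_a=0$ otherwise. Then
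a Coulomb sum with distinct positions becomes a charge sum with $h=\lambda$.

\subsection{States}\label{sec:states}

A cluster of charges acts on the other nodes through its total charge and its moments about a centre. We treat the
moments as variables. A \emph{moment sequence} of charge $y\in\mathbb Z^\lambda$ is $p=(p_0,p_1,\dots)$, where $p_0=y$
and, for $r\ge1$, $p_r$ is a vector of $\lambda$ variables of degree $r$.

\begin{definition}[States]
A \emph{state} is a pair $\sigma=(y,\mu)$ of a charge and a monomial in the variables of $p_1,p_2,\dots$. Its
\emph{weight} is $\wt\sigma=|y|^2+\deg\mu$. The only state of weight $0$ is $\varnothing=(0,1)$. We write $D(H)$ for
the number of states of weight at most $H$.
\end{definition}

\begin{lemma}[Count of states]\label{lem:count}
$D(H)\le\exp(4\sqrt{\lambda H})$ for $H\ge1$.
\end{lemma}
\begin{proof}
For $s>0$,
\[ \sum_\sigma e^{-s\wt\sigma}=\Bigl(\sum_{n\in\mathbb Z}e^{-sn^2}\prod_{r\ge1}\frac1{1-e^{-sr}}\Bigr)^{\lambda}. \]
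The natural logarithm of the inner sum is at most $2\sum_{n\ge1}e^{-sn}\le2/s$. That of the product is
$\sum_{k\ge1}1/(k(e^{sk}-1))\le\pi^2/(6s)<2/s$. Hence $D(H)\le\exp(sH+4\lambda/s)$. Take $s=2\sqrt{\lambda/H}$.
\end{proof}

The interaction of two clusters whose centres differ by $t$ is
\begin{equation}\label{eq:B}
 B(p,p';t)=t^{2\ip{p_0}{p'_0}}\exp\Bigl(2\sum_{r,s\ge0}\ip{p_r}{p'_s}\,[\xi^r\eta^s]\ln\Bigl(1+\frac{\xi-\eta}t\Bigr)\Bigr),
\end{equation}
where $[\xi^r\eta^s]$ extracts a coefficient. That coefficient is a rational multiple of $t^{-r-s}$, and it is $0$ for
$r=s=0$. So $B$ is a formal power series in the moment variables. It is homogeneous of degree $2\ip{p_0}{p'_0}$ when
$t$ has degree $1$. Moving a cluster by $\eps$ changes its moments to
\[ (\tau_\eps p)_r=\sum_{i=0}^r\binom ri\eps^{r-i}p_i , \]
which is homogeneous of degree $r$ when $\eps$ has degree $1$.

\begin{lemma}\label{lem:B}
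As formal power series in the moment variables and $\eps$,
\begin{enumerate}[label=(\alph*)]
\item $B(p,p';t)=B(p',p;-t)$;
\item $B(p,p'';t)\,B(p',p'';t+\eps)=B(p+\tau_\eps p',\,p'';t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Exchange $\xi$ and $\eta$ in \eqref{eq:B}; the power of $t$ is even.

(b) By \eqref{eq:B}, $B$ turns sums in its first argument into products. So it suffices to show
$B(p',p'';t+\eps)=B(\tau_\eps p',p'';t)$. The substitution on the right is well defined because it preserves degrees.
Let $L(\xi,\eta)=\ln(1+(\xi-\eta)/t)$. Then
\[ \ln\Bigl(1+\frac\eps t\Bigr)+\ln\Bigl(1+\frac{\xi-\eta}{t+\eps}\Bigr)=L(\xi+\eps,\eta), \]
and therefore
\[ B(p',p'';t+\eps)=t^{2\ip{p'_0}{p''_0}}\exp\Bigl(2\sum_{i,s\ge0}\ip{p'_i}{p''_s}\,[\xi^i\eta^s]L(\xi+\eps,\eta)\Bigr). \]
Now use $[\xi^i]L(\xi+\eps,\eta)=\sum_{r\ge i}\binom ri\eps^{r-i}[\xi^r]L(\xi,\eta)$.
\end{proof}

For states $\sigma_a=(y_a,\mu_a)$, $a\in[k]$, take moment sequences $p^a$ of charge $y_a$ in disjoint variables, and
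variables $t_1,\dots,t_k$. Define
\[ G(\sigma_1,\dots,\sigma_k)=\Bigl[\,\sum_ay_a=0\,\Bigr]\cdot
   \bigl[\mu_1(p^1)\cdots\mu_k(p^k)\bigr]\prod_{a<b}B(p^a,p^b;t_a-t_b). \]
This is a polynomial in the $(t_a-t_b)^{\pm1}$. We extend $G$ multilinearly to linear combinations of states. For
$k=0$ it is $1$, and for $k=1$ it is $[\sigma_1=\varnothing]$. If all $\mu_a=1$, then
\begin{equation}\label{eq:ground}
 G(\sigma_1,\dots,\sigma_k)=\Bigl[\,\sum_ay_a=0\,\Bigr]\prod_{a<b}(t_a-t_b)^{2\ip{y_a}{y_b}} .
\end{equation}
So the charge sum is $G(v_1,\dots,v_K)$ at $t=z$, where $v_a=\sum_yV_a(y)\cdot(y,1)$.

\subsection{Merging without gaining weight}\label{sec:merge}

Let $\sigma=(y,\mu)$, $\sigma'=(y',\mu')$ and $\rho=(y+y',\nu)$ be states, and let $p,p'$ have charges $y,y'$. The
series $B(p',p;\eps)\,\nu(p+\tau_\eps p')$ is homogeneous of degree $2\ip y{y'}+\deg\nu$. Hence there is a rational
number $m(\rho;\sigma,\sigma')$ with
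\begin{equation}\label{eq:m}
 \bigl[\mu(p)\mu'(p')\bigr]\;B(p',p;\eps)\,\nu(p+\tau_\eps p')=m(\rho;\sigma,\sigma')\,\eps^{\wt\rho-\wt\sigma-\wt\sigma'} .
\end{equation}
Put $m(\rho;\sigma,\sigma')=0$ if the charge of $\rho$ is not $y+y'$. The \emph{merge} of two states keeps only the
negative powers of $\eps$:
\[ \sigma\circ_\eps\sigma'=\sum_{\rho:\ \wt\rho<\wt\sigma+\wt\sigma'}m(\rho;\sigma,\sigma')\,
   \eps^{\wt\rho-\wt\sigma-\wt\sigma'}\,\rho . \]

The numbers $m$ for states of weight at most $H\ge1$ can be computed with $D(H)^{O(1)}$ operations. Set $\eps=1$ in
\eqref{eq:m} and discard monomials of degree above $H$ in $p$ or in $p'$. The resulting ring has dimension at most
$D(H)^2$, the exponential has at most $2H+1$ terms, and $H,\lambda\le D(H)$.

\begin{lemma}[Merge identity]\label{lem:merge}
For $k\ge1$, as rational functions of $t_1,\dots,t_k$,
\[ G(\sigma_1,\dots,\sigma_k)=[\sigma_k=\varnothing]\,G(\sigma_1,\dots,\sigma_{k-1})
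  +\sum_{a<k}G(\sigma_1,\dots,\sigma_a\circ_{t_k-t_a}\sigma_k,\dots,\sigma_{k-1}). \]
\end{lemma}
\begin{proof}
Both sides vanish unless $\sum_ay_a=0$, so assume this. Regard the left side as a rational function of $t_k$ over
$\mathbb Q(t_1,\dots,t_{k-1})$. Its finite poles are among $t_1,\dots,t_{k-1}$. We show that the identity is its
partial fraction decomposition.

\emph{At infinity.} By the homogeneity of $B$, the degree in $t_k$ is at most
\[ \sum_{a<k}2\ip{y_a}{y_k}-\deg\mu_k=-2|y_k|^2-\deg\mu_k . \]
This is negative unless $\sigma_k=\varnothing$. If $\sigma_k=\varnothing$ we may set $p^k=0$, and then every factor
involving node $k$ is $1$. So the polynomial part is the first term on the right.

\emph{At $t_a$.} Put $t_k=t_a+\eps$. Let $\Pi$ be the product that defines $G$ for the nodes $1,\dots,k-1$, with charge
$y_a+y_k$ at node $a$. Apply Lemma~\ref{lem:B} to the two factors joining $a$ and $k$ to each other node. The product
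for all $k$ nodes becomes $B(p^k,p^a;\eps)$ times $\Pi$, with $p^a+\tau_\eps p^k$ substituted for the moments of node
$a$. Expand $\Pi$ in the monomials $\nu$ of those moments and extract the coefficient of
$\mu_1(p^1)\cdots\mu_k(p^k)$. By \eqref{eq:m} this gives
\[ G(\sigma_1,\dots,\sigma_k)=\sum_\rho m(\rho;\sigma_a,\sigma_k)\,\eps^{\wt\rho-\wt\sigma_a-\wt\sigma_k}\,
   G(\sigma_1,\dots,\rho,\dots,\sigma_{k-1}), \]
with $\rho$ in place $a$. There are finitely many states of each weight, so this is the Laurent expansion in $\eps$.
Its principal part is the $a$-th term of the identity.
\end{proof}

\begin{theorem}[Polynomial decay]\label{thm:sns}
For distinct positions in $\mathbb F$, the Coulomb sum is a sum of $K!$ terms, each the contraction of a binary forest
whose leaves are the tables. The tensor of a subtree with $s$ leaves has at most $N^{6\sqrt s}$ entries and is computed
from its children with $N^{O(\sqrt s)}$ operations. So the Coulomb sum has exponent $O(K^{-1/2})$ per edge bit as a
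Signed Network Sum.
\end{theorem}
\begin{proof}
By \eqref{eq:gauge} the sum is $G(v_1,\dots,v_K)$ at $t=z$, where each $v_a$ is a rescaled table supported on weights
at most $\lambda$. Apply Lemma~\ref{lem:merge} for $k=K,K-1,\dots,1$. At step $k$ there are $k$ choices: take the
coefficient of $\varnothing$ in the current vector of node $k$, or merge that vector into one of the $k-1$ earlier
nodes. A sequence of choices is a forest. Weights never exceed the sum of the weights merged, so a subtree with $s$
leaves is supported on weights at most $s\lambda$. By Lemma~\ref{lem:count},
$D(s\lambda)\le e^{4\lambda\sqrt s}\le N^{6\sqrt s}$, and one merge costs $D(s\lambda)^{O(1)}$.
\end{proof}

\begin{remark}
In the terms of \cite{maj}, this identity has a single configuration, which contains all $K$ nodes. It is not a product
over coordinates: one forest serves all $\lambda$ of them. Applying Lemma~\ref{lem:merge} to each coordinate separately
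would superpose $\lambda$ different forests.
\end{remark}

\section{The algorithm: adding $K!$ terms with $O(K^2)$ products}\label{sec:alg}

The factor $K!$ is harmless only when $\lambda$ is large. This section removes it.

\begin{theorem}[Charge sums]\label{thm:main}
Over a field of characteristic zero, one deterministic algorithm computes every charge sum
(Definition~\ref{def:charge}) with $2^{O(\sqrt{\lambda hK})}$ operations.
\end{theorem}

The plan is to replace the $K$ different nodes by $K$ identical ones, each summed over all positions. Then only the
size of a subtree matters, and not its set of leaves. Section~\ref{sec:ins} gives this a meaning when several nodes
choose the same position. Section~\ref{sec:proof} arranges that such choices contribute zero, and
Section~\ref{sec:cons} draws the consequences.

\subsection{Insertions}\label{sec:ins}

Fix the distinct positions $z_1,\dots,z_K$. For $d\ge0$ let $R_d$ be the span of $1$ and the functions $(t-z_c)^{-i}$
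with $c\in[K]$ and $1\le i\le d$. Put $R_d=0$ for $d<0$. Partial fractions give $R_dR_{d'}\subseteq R_{d+d'}$.

For a rational function of $t$, possibly depending on other variables, the \emph{finite part} $\FP^t_c$ is the constant
term of its Laurent expansion at $t=z_c$. It is linear over the field of rational functions in the other variables.

\begin{definition}[Insertions]
An \emph{insertion of size $H$} is a family $f=(f_{c,\sigma})$, indexed by $c\in[K]$ and states $\sigma$, with
$f_{c,\sigma}\in R_{H-\wt\sigma}$. For insertions $f^1,\dots,f^k$ put
\[ I_k(f^1,\dots,f^k)=\sum_{c_1,\dots,c_k}\ \sum_{\sigma_1,\dots,\sigma_k}
  \FP^{t_1}_{c_1}\cdots\FP^{t_k}_{c_k}\Bigl(G(\sigma_1,\dots,\sigma_k)\prod_{a=1}^kf^a_{c_a,\sigma_a}(t_a)\Bigr), \]
where the finite part in $t_k$ is taken first, and $I_0=1$.
\end{definition}

For insertions $f$ and $g$ define $\vac(g)=\sum_c\FP^t_c\,g_{c,\varnothing}(t)$ and
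\begin{equation}\label{eq:star}
 (f*g)_{c,\rho}(t)=\sum_{\substack{\sigma,\sigma'\\ j:=\wt\sigma+\wt\sigma'-\wt\rho\,\ge1}}
  m(\rho;\sigma,\sigma')\,f_{c,\sigma}(t)\sum_{c'}\FP^u_{c'}\Bigl(g_{c',\sigma'}(u)\,(u-t)^{-j}\Bigr).
\end{equation}

\begin{lemma}\label{lem:star}
If $f$ and $g$ have sizes $H$ and $H'$, then $f*g$ is an insertion of size $H+H'$. Moreover, for $k\ge1$,
\begin{equation}\label{eq:rec}
 I_k(f^1,\dots,f^k)=\vac(f^k)\,I_{k-1}(f^1,\dots,f^{k-1})+\sum_{a<k}I_{k-1}(f^1,\dots,f^a*f^k,\dots,f^{k-1}).
\end{equation}
\end{lemma}
\begin{proof}
Let $d=H'-\wt\sigma'$, and let $\gamma_i$ be the coefficient of $(u-z_{c'})^{-i}$ in the Laurent expansion of
$g_{c',\sigma'}$ at $z_{c'}$. The finite part in \eqref{eq:star} equals
\[ \sum_{i=0}^d\gamma_i\binom{-j}{i}(z_{c'}-t)^{-j-i}\ \in\ R_{j+d}. \]
Since $f_{c,\sigma}\in R_{H-\wt\sigma}$ and $(H-\wt\sigma)+j+d=H+H'-\wt\rho$, the first claim follows.

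For \eqref{eq:rec}, substitute Lemma~\ref{lem:merge} into the definition of $I_k$. In each resulting term, $t_k$ occurs
only in $f^k_{c_k,\sigma_k}(t_k)$ and in at most one power of $t_k-t_a$. Taking $\FP^{t_k}_{c_k}$ and summing over
$c_k$ and $\sigma_k$ turns the first term into the multiple of $\vac(f^k)$. Summing also over $\sigma_a$ turns the
$a$-th term into the one with $f^a*f^k$, by \eqref{eq:star}.
\end{proof}

When all insertions are equal, the recursion needs only one insertion for each size of subtree.

\begin{lemma}[Equal insertions]\label{lem:cum}
Given an insertion $f$, define
\[ \Psi_1=f,\qquad \Psi_s=\sum_{i=1}^{s-1}\binom{s-2}{i-1}\Psi_i*\Psi_{s-i}\quad(s\ge2), \]
\[ J_0=1,\qquad J_n=\sum_{s=1}^n\binom{n-1}{s-1}\vac(\Psi_s)\,J_{n-s}\quad(n\ge1). \]
Then $I_n(f,\dots,f)=J_n$.
\end{lemma}
\begin{proof}
We claim that for $k=n,n-1,\dots,0$,
\[ I_n(f,\dots,f)=\sum_{\mathcal P}I_k(\Psi_{|S_1|},\dots,\Psi_{|S_k|})\prod_{A}\vac(\Psi_{|A|}). \]
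Here $\mathcal P$ runs over the partitions of $[n]$ in which $1,\dots,k$ lie in different blocks $S_1,\dots,S_k$, and
$A$ runs over the other blocks. For $k=n$ this is trivial.

Apply \eqref{eq:rec} to pass from $k$ to $k-1$. Its first term yields the partitions in which $k$ lies in none of
$S_1,\dots,S_{k-1}$. Its $a$-th term unites $S_a$ with $S_k$. A block of size $s$ that contains $a$ and $k$ arises in
$\binom{s-2}{i-1}$ ways from a part of size $i$ containing $a$ and a part containing $k$. By multilinearity these
contributions add up to the term with $\Psi_s$ in place $a$. This proves the claim.

For $k=0$ we obtain the sum of $\prod_A\vac(\Psi_{|A|})$ over all partitions of $[n]$. Sorting them by the size of the
block that contains $n$ gives the recursion for $J_n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
We may assume that $K$ is even, by adding at a new position a node whose table is $[y=0]$.

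\emph{One more coordinate.} Let $q=\lfloor\sqrt h\rfloor+1$, so that $h<q^2\le4h$. Append the coordinate $(-1)^cq$ to
every charge $y$ of node $c$, and call the result $\hat y$. The new coordinates add up to zero over the nodes. So the
charge sum is multiplied by the nonzero constant
\[ \kappa=\prod_{a<b}(z_a-z_b)^{2(-1)^{a+b}q^2}. \]
From now on states have $\lambda+1$ coordinates. We have $|\hat y|^2\le5h$. Two charges of the \emph{same} node satisfy
\begin{equation}\label{eq:repel}
 \ip{\hat y}{\hat y'}=\ip y{y'}+q^2\ge q^2-h>0 .
\end{equation}

\emph{The insertion.} Let $f_{c,\sigma}$ be the constant $V_c(y)$ if $\sigma=(\hat y,1)$ for a charge $y$ of node $c$,
and $0$ otherwise. This is an insertion of size $5h$. We claim that
\begin{equation}\label{eq:KZ}
 I_K(f,\dots,f)=K!\,\kappa\,Z .
\end{equation}
Fix $c_1,\dots,c_K$ and a charge $\hat y_a$ of node $c_a$ for each $a$. By \eqref{eq:ground}, the function whose finite
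parts are taken is a constant times $\prod_{a<b}(t_a-t_b)^{2\ip{\hat y_a}{\hat y_b}}$. By \eqref{eq:repel}, a negative
exponent occurs only when $c_a\ne c_b$. So the denominator does not vanish at $(z_{c_1},\dots,z_{c_K})$, and each finite
part in turn is an ordinary substitution. If $c_a=c_b$ for some $a\ne b$, the value is $0$, again by \eqref{eq:repel}.
The remaining $(c_1,\dots,c_K)$ are the $K!$ permutations of $[K]$. All exponents are even, so each permutation
contributes $\kappa Z$. This proves \eqref{eq:KZ}.

\emph{Cost.} Compute $I_K(f,\dots,f)$ by Lemma~\ref{lem:cum}. This takes $O(K^2)$ products $*$, and by
Lemma~\ref{lem:star} all insertions that occur have size at most $H=5hK$. Such an insertion is a list of at most
$K\,D(H)\,(KH+1)$ field elements. Products and finite parts in $R_H$ take $(KH)^{O(1)}$ operations, and the numbers $m$
take $D(H)^{O(1)}$. Since $K\le H\le D(H)$, the total is $D(H)^{O(1)}$. By Lemma~\ref{lem:count},
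$D(H)\le\exp(4\sqrt{5(\lambda+1)hK})$.
\end{proof}

\subsection{Circuits, ensembles and hyperdeterminants}\label{sec:cons}

\begin{corollary}\label{cor:circuit}
For every even $K$ and every $\lambda\ge1$, the polynomial $\Coul_{K,\lambda}$ in the variables $W$ and $z$ has a
division-free arithmetic circuit over $\mathbb Q$ of size $N^{O(\sqrt K)}$.
\end{corollary}
\begin{proof}
Use \eqref{eq:gauge} and Theorem~\ref{thm:main} with $h=\lambda$. For even $K$ the algorithm does not branch on field
elements, and it divides only by integers and by the differences $z_a-z_b$. We remove the latter as in
\cite{strassen73}. Replace $z_a$ by $a+u(z_a-a)$ with a new variable $u$, so that the differences become invertible
power series in $u$. The output has degree at most $\lambda K^2$ in $u$. Compute modulo $u^{\lambda K^2+1}$ and set
$u=1$. The size grows by a factor $(\lambda K)^{O(1)}$.
\end{proof}

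The \emph{Hankel hyperdeterminant} of order $2k$ and dimension $n$ with entries $c_0,\dots,c_{2k(n-1)}$ is
\[ \frac1{n!}\sum_{\pi_1,\dots,\pi_{2k}}\ \prod_{j=1}^{2k}\operatorname{sgn}(\pi_j)\ \prod_{i=0}^{n-1}
   c_{\pi_1(i)+\dots+\pi_{2k}(i)}, \]
where the $\pi_j$ run over the permutations of $\{0,\dots,n-1\}$. Its connection with $\beta$-ensembles is classical
\cite{lt}.

\begin{corollary}\label{cor:hankel}
Let $k,n\ge1$, and work over a field of characteristic zero.
\begin{enumerate}[label=(\alph*)]
\item For distinct $z_1,\dots,z_K$, arbitrary $w_1,\dots,w_K$ and $n\le K$, the sum
\[ \sum_{A\subseteq[K],\ |A|=n}\ \prod_{a\in A}w_a\prod_{a,b\in A,\ a<b}(z_a-z_b)^{2k} \]
can be computed with $2^{O(\sqrt{kK})}$ operations.
\item A Hankel hyperdeterminant of order $2k$ and dimension $n$ can be computed with $2^{O(k\sqrt n)}$ operations.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) By the four-square theorem there is $v\in\mathbb Z^4$ with $|v|^2=k$. Encode $A$ by $x_a=[a\in A]\,v$ and use
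\eqref{eq:gauge} with $r_a=[a\le n]\,v$. The result is a charge sum with $\lambda=4$ and $h=k$.

(b) Let $K=2k(n-1)+1$ and $z_a=a$. Solve the Vandermonde system $\sum_aw_az_a^i=c_i$ for $0\le i<K$, and substitute
for the entries. Each sum over $\pi_j$ becomes a Vandermonde determinant, so the hyperdeterminant is
\[ \frac1{n!}\sum_{a_0,\dots,a_{n-1}\in[K]}\ \prod_iw_{a_i}\prod_{i<j}(z_{a_i}-z_{a_j})^{2k}. \]
This is the sum in (a).
\end{proof}

\section{Limits: spectral points and the optimality of the square root}\label{sec:limits}

In this section the field is $\mathbb C$. Section~\ref{sec:barrier} shows that, to a spectral point, one suitable
position vector is worth as much as any perfect matching. This limits lower bounds for the clique sum. In
Section~\ref{sec:lower} the same fact gives a lower bound for the Coulomb sum.

\subsection{The Coulomb tensor dominates the clique tensor}\label{sec:barrier}

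Let $Y$ be a finite set of \emph{sites}. A \emph{placement} of a tensor assigns each of its indices to a site. A
\emph{restriction} applies at every site a linear map to all the indices there. A \emph{spectral point} on $Y$
\cite{strassen88} is a nonnegative function $\varphi$ of placed tensors that is monotone under restriction,
multiplicative under $\otimes$, additive under $\oplus$, and $1$ on the scalar $1$. It follows that
$\varphi(T+T')\le\varphi(T)+\varphi(T')$, and that $\varphi$ is unchanged by nonzero scalar factors.

Different bits of one node may be placed at different sites. The known circuit lower bounds use this freedom, as the
proof of Theorem~\ref{thm:lower} illustrates.

\begin{theorem}[Domination]\label{thm:dom}
Let $K$ be even and let $\varphi$ be a spectral point on $Y$. For all $z\in\mathbb C^K$ outside a countable union of
hypersurfaces, for all perfect matchings $M_1,\dots,M_\lambda$ of $[K]$, and for every placement of the $K\lambda$ bits
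on $Y$,
\[ \varphi\bigl(C_z^{\otimes\lambda}\bigr)\ \ge\ \varphi\bigl(E_{M_1}\otimes\dots\otimes E_{M_\lambda}\bigr). \]
\end{theorem}
\begin{proof}
By multiplicativity it suffices to treat $\lambda=1$. There are finitely many matchings and placements, so fix one of
each and write $E=E_M$.

Let $n\ge1$. The entries of $C_z^{\otimes n}$ have degree less than $nK$ in each $z_a$. So as $z$ varies these tensors
span a space of dimension at most $d=(nK)^K$. Call $z$ \emph{bad} if $\varphi(C_z)^n<\varphi(E)^n/d$. If $E^{\otimes n}$
lay in the span of the $C_z^{\otimes n}$ with $z$ bad, it would be a combination of at most $d$ of them. Subadditivity
would then give $\varphi(E)^n<\varphi(E)^n$.

So some linear functional $\ell_n$ vanishes on all these tensors but not on $E^{\otimes n}$. The polynomial
$Q_n(z)=\ell_n(C_z^{\otimes n})$ vanishes at every bad $z$, and it is nonzero by Lemma~\ref{lem:match}. If
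$Q_n(z)\ne0$ for all $n$, then $\varphi(C_z)\ge(nK)^{-K/n}\varphi(E)$ for all $n$. Let $n\to\infty$.
\end{proof}

\begin{corollary}[Barrier]\label{cor:barrier}
Let $T$ be the tensor of the clique sum with an even number $K$ of nodes and $S$ edge bits. Fix countably many pairs,
each consisting of a spectral point and a placement of the $2S$ bits of $T$. Suppose that every tensor $T'$ of the same
format, with $\varphi(T')\ge\varphi(T)$ for each of these pairs, defines a $K$-linear form that needs circuits of size
at least $s$. Then $s\le2^{O(S/\sqrt K)}$.
\end{corollary}
\begin{proof}
The complete graph is a disjoint union of $K-1$ perfect matchings. So after complementing some bits,
$T=E_{M_1}\otimes\dots\otimes E_{M_\lambda}$ with $\lambda=2S/K$. Complementing a bit changes neither spectral values
nor circuit size. Countably many hypersurfaces do not cover $\mathbb C^K$. Hence by Theorem~\ref{thm:dom} some
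$T'=C_z^{\otimes\lambda}$ satisfies all the inequalities. By Corollary~\ref{cor:circuit} its form has circuits of size
$2^{O(\lambda\sqrt K)}$.
\end{proof}

The corollary covers arguments that use the clique tensor only through such inequalities. It says nothing about
arguments that first re-encode the string of a node by an arbitrary linear map, or about measures that are not
multiplicative.

\subsection{The matching lower bound}\label{sec:lower}

We quote the following result of late 2026, which underlies the superpolynomial lower bounds for general arithmetic
circuits. See \cite[Section~7]{pn} and \cite{nw}, which state it and refer to the original preprints.

\begin{theorem}[Euclidean prices]\label{thm:price}
For every finite set $Y$ of at least two points of a Euclidean space there are a spectral point $\varphi$ on $Y$ and a
number $b>0$ with the following property. The \emph{price} $P=b\log\varphi$ of the $n\times n$ identity matrix with its
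indices at $y,y'\in Y$ is $|y-y'|\log n$.
\end{theorem}

\begin{theorem}[Optimality]\label{thm:lower}
There are constants $C$ and $K_0$ such that for even $K\ge K_0$, for $\lambda\ge CK^2$ and for algebraically independent
$z_1,\dots,z_K$, the least size of an arithmetic circuit over $\mathbb C$ for $W\mapsto\Coul_{K,\lambda}(W;z)$ is
$N^{\Theta(\sqrt K)}$. The same holds for the polynomial in which the $z_a$ are variables.
\end{theorem}

With $K$ of order $\sqrt\lambda$, this is an explicit polynomial in $n$ variables whose circuit complexity is
$n^{\Theta((\log n)^{1/4})}$. The proof needs two standard lemmas, which we prove for completeness. We put
$P(0)=-\infty$.

\begin{lemma}[Rules for prices]\label{lem:rules}
Let $P$ be as in Theorem~\ref{thm:price}, with $0\in Y$.
\begin{enumerate}[label=(\alph*)]
\item Moving an index with $n$ values from $y$ to $y'$ raises the price by at most $|y-y'|\log n$.
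\item If $T_1,\dots,T_r$ have the same indices, placed in the same way on $L$ unit vectors, then
$P(\sum_iT_i)\le\max_iP(T_i)+L\log r$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Multiply by an identity matrix between $y$ and $y'$, and contract at $y$.

(b) Expand $(\sum_iT_i)^{\otimes n}$ into words of length $n$. Group the words by how often each letter occurs, which
gives at most $(n+1)^r$ groups. The sum of a group of $w\le r^n$ words is a restriction of one word times the diagonal
tensor of size $w$ on the $L$ sites: each site reads a word from the diagonal and permutes its $n$ factors accordingly.
That diagonal is a restriction of $L$ identity matrices joining the sites to $0$. By subadditivity of $\varphi$,
\[ nP\Bigl(\sum_iT_i\Bigr)\le br\log(n+1)+n\max_iP(T_i)+Ln\log r . \]
Divide by $n$ and let $n\to\infty$.
\end{proof}

Call $U\subseteq[K]$ \emph{balanced} if $K/3\le|U|\le2K/3$.

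\begin{lemma}[From circuits to cuts]\label{lem:cuts}
If a $K$-linear form, $K\ge3$, has a circuit with $s$ gates, inputs included, then its tensor is a sum $\sum_UT_U$ over
balanced $U$, where $T_U$ has rank $O(3^Ks)$ across $U$.
\end{lemma}
\begin{proof}
Replace each gate by its components $g_A$, $A\subseteq[K]$, where $g_A$ is linear in each table of $A$ and independent
of the others. Call $A$ the type of $g_A$. This gives a circuit of size $O(3^Ks)$ in which sums join equal types and
products join disjoint types.

Let $v$ be a gate of balanced type $U$. Since products join disjoint types, the output is $gv+f'$. Here $g$ has type
$[K]\setminus U$, and $f'$ is the output after $v$ is set to $0$. Set $v$ to $0$ and repeat until all gates of balanced
type are $0$. Each step splits off one term of rank at most one across a balanced set.

At the end the output is $0$. Otherwise consider the first nonzero gate whose type has more than $2K/3$ elements. It is
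a product of two nonzero gates, and the larger of their types is balanced.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bound is Corollary~\ref{cor:circuit}. An automorphism of $\mathbb C$ carries any algebraically independent
$K$-tuple to any other, and it preserves circuit size. Substituting values for variables does not increase the size.
So it suffices to prove the lower bound for one algebraically independent $z$.

\emph{Matchings.} There is a constant $\Delta$ such that, for large even $K$, some perfect matchings
$M_1,\dots,M_\Delta$ together have at least $K/100$ edges across every balanced $U$. To see this, fix $U$ and take a
random matching. Reveal in turn the partners of $\lfloor K/12\rfloor$ nodes of $U$, each unmatched when its turn comes.
Whatever happened before, the partner lies outside $U$ with probability at least $1/4$. By Chernoff's bound, fewer than
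$K/100$ edges cross with probability at most $2^{-cK}$, for a constant $c>0$. Take $\Delta>1/c$ independent matchings
and a union bound over $U$.

Let $n=\lfloor\lambda/\Delta\rfloor$. Fix each of the last $\lambda-n\Delta$ coordinates to a pattern with $K/2$ ones,
by setting the other table entries to $0$. This leaves a nonzero multiple of $T=C_z^{\otimes n\Delta}$. Split its
coordinates into $\Delta$ blocks of length $n$.

\emph{Placement.} Give each of the $\Delta K/2$ edges of the matchings its own vector of an orthonormal basis. If the
edge $aa'$ of $M_j$ has the vector $v$, put $u_{a,j}=v$ and $u_{a',j}=-v$. Place block $j$ of node $a$ at $u_{a,j}$.
For balanced $U$ let
\[ p_U=\sum_{a\in U}\sum_ju_{a,j},\qquad y_U=\delta\,\frac{p_U}{|p_U|},\qquad\delta=\frac1{20\Delta\sqrt K}. \]
Edges inside $U$ cancel in $p_U$, and crossing edges are orthogonal, so $|p_U|\ge\sqrt K/10$.

Let $Y$ consist of $0$, the $u_{a,j}$ and the $y_U$, and take $P$ from Theorem~\ref{thm:price}. Choose $z$
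algebraically independent and outside the hypersurfaces of Theorem~\ref{thm:dom}. Together these conditions exclude
only countably many hypersurfaces. Every edge has length $2$, so
\begin{equation}\label{eq:low}
 P(T)\ \ge\ n\sum_{j=1}^\Delta P(E_{M_j})=n\Delta K .
\end{equation}

\emph{The price of one cut.} Suppose that $T=\sum_UT_U$, where each $T_U$ has rank at most $R$ across the balanced set
$U$, and $\log R\le n\sqrt K/20$. Place all indices of the nodes in $U$ at $y_U$ and all others at $0$. Then $T_U$ is a
restriction of an $R\times R$ identity matrix, so its price is at most $\delta\log R$. Now move every block to its site
$u_{a,j}$. For a unit vector $u$,
\[ |u-y_U|=\sqrt{1-2\ip u{y_U}+\delta^2}\le1-\ip u{y_U}+\delta^2/2 . \]
So Lemma~\ref{lem:rules}(a) gives
\begin{align*}
 P(T_U)&\le\delta\log R+n\Delta K-n\delta|p_U|+n\Delta K\delta^2/2\\
 &\le n\Delta K-\frac{n\delta\sqrt K}{20}+\frac{n\Delta K\delta^2}2\ =\ n\Delta K-\frac n{800\Delta}.
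\end{align*}

\emph{Adding the cuts.} There are at most $2^K$ terms, placed on $\Delta K$ unit vectors. By Lemma~\ref{lem:rules}(b),
\[ P(T)\le n\Delta K-\frac n{800\Delta}+\Delta K^2 . \]
For $C$ large enough we have $n>800\Delta^2K^2$, and this contradicts \eqref{eq:low}. By Lemma~\ref{lem:cuts}, every
circuit therefore has size $\Omega(3^{-K}2^{n\sqrt K/20})$. Since $\lambda\ge CK^2$, this is $N^{\Omega(\sqrt K)}$.
\end{proof}

\section{Open problems}\label{sec:open}

The first problem concerns 3-SAT. The other two concern the Coulomb sum itself.

\begin{enumerate}[leftmargin=*]
\item \emph{Several position vectors.} Does a bound $N^{O(K^{1-c})}$, $c>0$, hold when the coordinates use three
different position vectors? By Lemma~\ref{lem:match}, such sums contain every network on a cubic graph that is a union
of three perfect matchings. Counting the solutions of a 3-CNF with $m$ clauses is such a network with $O(m)$ nodes, so
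a positive answer for $\lambda=3$ would give $2^{O(m^{1-c})}$ operations. Our proof stops because the tensor then has
no single variable $t_k$ in which to take partial fractions.
\item \emph{Special positions and small tables.} Does Theorem~\ref{thm:lower} hold for $z_a=a$, or for constant
$\lambda$? Is $2^{O(\sqrt n)}$ optimal for Hankel hyperdeterminants of order $6$?
\item \emph{The constant.} For algebraically independent positions and $\lambda\to\infty$, does the circuit exponent of
the Coulomb sum, divided by $\sqrt K$, converge as $K\to\infty$?
\end{enumerate}

\end{document}
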